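\documentclass[aps,prapplied,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Lifetimes and Destinations of Memories in the Higher-Order Kuramoto Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Hebbian network of $N$ identical phase oscillators with pairwise coupling $J\ge0$ and four-body coupling $K>0$ can store $P$ random binary patterns, but thermal noise eventually destroys a retrieved memory. We determine when this happens and where the network goes, at any fixed inverse temperature $\beta$ with $\beta J\ne2$ at which a retrieval state exists. A memory can melt toward incoherence, or it can rotate into another memory through a state in which two patterns are in phase quadrature. We prove that the lifetime exponent is the smaller of two explicit barriers, for $2\le P=o(N)$ if $J>0$ and for $2\le P=o(N^2)$ if $J=0$. It is below $\beta K/48$ however strong the pairwise coupling. For $P\le N^\gamma$ if $J>0$ and $P\le N^{1+\gamma}$ if $J=0$, with $\gamma<1/5$, we obtain the transition rates with their prefactors and show that any fixed number of successive transitions follows a Markov chain. If in this range $P\to\infty$ and rotation has the lower barrier, the destination is far from uniform. For $J=0$ its law is Poisson--Dirichlet, with an index given by a Tur\'an determinant of Bessel functions. For $J>0$ there is one stored pattern into which all the others decay.
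\end{abstract}

\maketitle

\section{Introduction}

An associative memory is useful only for as long as it holds the pattern it has retrieved. In the Hopfield model and its dense generalizations, stored patterns are protected by barriers proportional to the number $N$ of units \cite{hopfield,newman,krotov}. Noise carries the network over such a barrier after an exponentially long time. To find that time, one must know the cheapest way out of a memory in the presence of all the others.

Oscillator memories encode patterns in relative phases \cite{nishikawa}. N\"agerl and Berloff \cite{NB} introduced a dense version, the $J$--$K$ Kuramoto model, which has a pairwise and a four-body Hebbian interaction. From the free energy of a single pattern they predicted a lifetime set by the barrier between the memory and the incoherent state. They left open the prefactor, without which there is no absolute lifetime, and a controlled treatment of many patterns. One of their simulations shows the network passing from the target to a different stored pattern, an event that the single-pattern landscape cannot describe.

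Continuous phases do open a second route. If $\xi^\mu$ and $\xi^\nu$ are binary, then $\xi_i^\mu\cos t-i\xi_i^\nu\sin t$ has modulus one at every site. One pattern can therefore be turned into another with no loss of local order. For pairwise coupling and orthogonal patterns, the memories are known to lie in one degenerate set of stationary states \cite{HK}. The four-body term lifts this degeneracy and creates a saddle at $t=\pi/4$. We call passage through this saddle \emph{switching}, and passage toward the incoherent state \emph{melting}.

We prove that no route is cheaper than the better of these two, for $o(N)$ patterns when $J>0$ and $o(N^2)$ patterns when $J=0$. In a smaller range, which for $J=0$ still includes superlinear loads, we compute the rates up to a factor $1+o(1)$. The accidental overlaps between patterns are only of order $N^{-1/2}$, but they turn out to decide which pattern replaces a lost one.

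Sharp transition times in disordered mean-field models go back to Bovier, Eckhoff, Gayrard, and Klein \cite{BEGK}. The closest results that we know are those of an der Heiden \cite{heiden} and Shkolnikov \cite{shkolnikov} for Ising spins and a fixed number of patterns. There the dynamics reduces exactly to a Markov chain of fixed dimension, which does not happen for oscillators. For mean-field diffusions without patterns, Bashiri and Menz \cite{BM} obtained the prefactor in a joint large-$N$, low-temperature limit, and Banerjee \cite{banerjee} obtained exponential time scales on the circle. Kramers approximations for higher-order Kuramoto models without patterns appear in Refs.~\cite{slow,desync}. Our proofs use the error-function profile of Ref.~\cite{BEGK}, the resolvent viewpoint of Ref.~\cite{LMS}, and a comparison with product measures in the spirit of Ref.~\cite{BB}.

Section~\ref{sec:model} describes the model and its two barriers, and Sec.~\ref{sec:results} states the three theorems. Sections~\ref{sec:exp} and \ref{sec:rates} contain the proofs.

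\section{Higher-order Kuramoto memory with many patterns}\label{sec:model}

Let $\xi^1,\dots,\xi^P\in\{\pm1\}^N$, $P\ge2$, be independent and uniform. The overlaps are $m_\mu=N^{-1}\sum_i\xi_i^\mu e^{i\theta_i}$. We fix $x=\beta J\ge0$ and $y=\beta K>0$ and put
\[
V(r)=\frac x2r^2+\frac y{24}r^4,\qquad E(p)=\sum_\mu V(|p_\mu|)\quad(p\in\mathbb C^P).
\]
The Hamiltonian of Ref.~\cite{NB} is $-NE(m)/\beta$. With time measured in units of $\beta$, its Langevin dynamics is
\begin{equation}
d\theta_i=N\,\partial_{\theta_i}E(m)\,dt+\sqrt2\,dW_i .
\end{equation}
The generator $L$ is symmetric for the unnormalized weight $dw=e^{NE(m)}\prod_i d\theta_i/2\pi$. Its Dirichlet form is $\cD(F)=\int|\nabla F|^2dw$.

\subsection{The two barriers}

Let $g=I_1/I_0$ and $S(r)=\sup_h[hr-\ln I_0(h)]$. The free energies of one pattern, and of two patterns of equal amplitude in quadrature, are
\begin{equation}
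\Phi_1(r)=S(r)-\frac x2r^2-\frac y{24}r^4,\qquad
\Phi_2(r)=S(r)-\frac x2r^2-\frac y{48}r^4 .
\end{equation}
Their shape follows from a convexity property, proved in Sec.~\ref{sec:landscape}.

\begin{lemma}\label{lem:convex}
The function $z(t)=S'(\sqrt t)/\sqrt t=2+t+\frac56t^2+\cdots$ satisfies $z'>0$ and $z''>0$ on $[0,1)$.
\end{lemma}

The nonzero critical points of $\Phi_1$ and $\Phi_2$ are the intersections of $z$ with a straight line. Each function thus has at most one local minimum at a positive radius, and such a minimum is nondegenerate. \emph{Throughout, we assume that $x\ne2$ and that $\Phi_1$ has a local minimum $r_s>0$.}

If $x<2$, then $\Phi_1$ has a nondegenerate maximum $r_u\in(0,r_s)$, and we set $\Gamma_1=\Phi_1(r_u)$. If $x>2$, we set $r_u=0$ and $\Gamma_1=\infty$. If $\Phi_2$ has a local minimum $\rho>0$, we set $\Gamma_2=\Phi_2(\rho)$, and otherwise $\Gamma_2=\infty$. Since $z$ is increasing, $\Phi_1'$ is negative at $\rho$ and at $\rho/\sqrt2$, so $r_u<\rho/\sqrt2<\rho<r_s$. Define
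\begin{equation}
\Gamma=\min(\Gamma_1,\Gamma_2),\qquad B=\Gamma-\Phi_1(r_s)\in(0,\infty).
\end{equation}

\subsection{Cues and memory loss}

Fix $\delta\in(0,r_s-r_u)$. The network holds pattern $\mu$ when it is in
\[
M_\mu=\{d_\mu\ge\delta\},\qquad d_\mu=|m_\mu|-\max\{r_u,\ \max_{\lambda\ne\mu}|m_\lambda|\}.
\]
For $x<2$, fix $r_0\in(0,r_u)$ with $\Phi_1(r_0)>\Phi_1(r_s)$. The network has melted when it is in $M_0=\{\max_\lambda|m_\lambda|\le r_0\}$. For $x>2$, put $r_0=0$ and $M_0=\emptyset$.

The initial state is $\theta_i(0)=\arg\xi_i^\mu+\psi_i$, where the $\psi_i$ are drawn independently from a fixed even law. We assume that this cue is retrieved in the single-pattern mean-field limit. That is, the solution of
\begin{equation}\label{eq:MV}
d\psi=-V'(r(t))\sin\psi\,dt+\sqrt2\,dW,\qquad r(t)=\EE\cos\psi(t),
\end{equation}
started from that law, satisfies $\inf_tr(t)>r_0$ and $r(t)\to r_s$. The stored pattern itself is always such a cue (Sec.~\ref{sec:cue}).

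The \emph{lifetime} $\tau=\tau_1$ is the first time at which the network enters some $M_\nu$ with $\nu\in\{0,\dots,P\}\setminus\{\mu\}$. The \emph{destination} $\mu_1$ is that index $\nu$. Repeating the definition from $\mu_1$ gives $\tau_2,\mu_2$, and so on, with $\mu_0=\mu$. Once the destination is $0$ we stop, and set all later $\mu_j$ and $\tau_j$ to zero.

\section{Lifetimes and destinations}\label{sec:results}

``For typical patterns'' means on an event whose probability tends to one, uniformly on that event and in $\mu$. It is convenient to put
\[
P_*=P\quad(J>0),\qquad P_*=P/N\quad(J=0).
\]

\subsection{The lifetime exponent}

\begin{theorem}\label{thm:exp}
If $P_*=o(N)$, then for typical patterns $N^{-1}\ln\tau\to B$ in probability.
\end{theorem}

The single-pattern prediction of Ref.~\cite{NB} is $\Gamma_1-\Phi_1(r_s)$, in the bistable region $x<2$. If $K\le6J$, then $z(t)\ge2+t>x+yt/12$ there. Hence $\Gamma_2=\infty$, and Theorem~\ref{thm:exp} proves the prediction. If $K>6J>0$, then $\Phi_2$ takes negative values at $x=2$, so $\Gamma_2<0<\Gamma_1$ for $x$ slightly below $2$. The prediction is then too long by an exponential factor as soon as a second pattern is stored. Switching also has the lower barrier for all $x>2$, and for $J=0$ at low temperature.

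We show in Lemma~\ref{lem:land} that $\Gamma\le\Phi_2(r_s)$. Therefore
\begin{equation}
B\le\frac{y\,r_s^4}{48}<\frac{\beta K}{48}\qquad\text{for every }J .
\end{equation}
Pairwise coupling cannot replace four-body coupling as a protection against noise.

\subsection{Transition rates}

To each of the radii $r=r_s,r_u,\rho$ attach the numbers
\[
h=S'(r),\qquad v=g'(h),\qquad q=1-\frac{2r}h,\qquad
k=\begin{cases}x+yr^2/2,&r=r_s,r_u,\\ x+yr^2/4,&r=\rho.\end{cases}
\]
Let $L_h=\partial_\psi^2-h\sin\psi\,\partial_\psi$, and let $\av\cdot$ be the average with density proportional to $e^{h\cos\psi}$. Put $u_0=\cos\psi-r$ at $r_u$, and $u_0=\sin\psi$ at $\rho$. The growth rates $\Lambda_1$ (at $r_u$) and $\Lambda_2$ (at $\rho$) are the roots $\Lambda>0$ of
\begin{equation}\label{eq:disp}
k\,\av{u_0\,(-L_h)(\Lambda-L_h)^{-1}u_0}=1 .
\end{equation}
The root exists and is unique, because the left side decreases from $k\av{u_0^2}>1$ to zero.

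At $\rho$ we also need $D=1-x(1-\rho^2)/2$ and
\begin{equation}\label{eq:kappa}
\kappa=\frac{1-hv/\rho}{h\rho}=1-\frac{I_0(h)I_2(h)}{I_1(h)^2}\in\Bigl(0,\frac12\Bigr).
\end{equation}
The bounds are the Tur\'an inequalities $0<I_1^2-I_0I_2<I_1^2/2$ \cite{turan}. The lower one says that $g'(h)<g(h)/h$ for all $h>0$.

The patterns enter through $Z_{\mu\nu}=N^{-1/2}\sum_i\xi_i^\mu\xi_i^\nu$ and $Y_\mu=\sum_{\lambda\ne\mu}Z_{\mu\lambda}^2$. For $r=r_s,r_u$, and for $\rho$, respectively, define
\begin{align}
W_\mu(r)&=\sqrt{\frac{rh}{|1-kv|}}\;
\frac{\exp\Bigl[-N\Phi_1(r)+\dfrac{xr^2Y_\mu}{2(1-xv)}+\dfrac{yq^2P}{24N}\Bigr]}{[(1-xv)(1-xr/h)]^{(P-1)/2}},\label{eq:W1}\\
W_{\mu\nu}&=\sqrt{\frac{\rho h}{(1-kv)(1-hv/\rho)(k\rho/h-1)}}\;
\frac{\exp\Bigl[-N\Gamma_2+\dfrac{Z_{\mu\nu}^2}{2\kappa}+\dfrac{x\rho^2}{4D}(Y_\mu+Y_\nu-2Z_{\mu\nu}^2)\Bigr]}{D^{P-2}}.\label{eq:W2}
\end{align}
The rates have the form familiar from Langer's theory \cite{langer}:
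\begin{equation}\label{eq:Q}
Q_{\mu0}=\frac{\Lambda_1}{2\pi}\frac{W_\mu(r_u)}{W_\mu(r_s)},\qquad
Q_{\mu\nu}=\frac{\Lambda_2}{\pi}\frac{W_{\mu\nu}}{W_\mu(r_s)}\quad(\nu\ge1,\ \nu\ne\mu).
\end{equation}
We replace the first by zero if $\Gamma_1>\Gamma$, and the second by zero if $\Gamma_2>\Gamma$. Let $Q_\mu$ be the total rate out of $\mu$, with $Q_0=0$.

\begin{theorem}\label{thm:EK}
Let $P_*\le N^\gamma$ for a fixed $\gamma\in(0,1/5)$. Fix $n$ and $s_1,\dots,s_n>0$. For typical patterns, uniformly over functions $U$ with values in $[0,1]$,
\begin{equation}\label{eq:chain}
\EE\Bigl[U(\mu_1,\dots,\mu_n)\exp\Bigl(-\sum_{j=1}^ns_jQ_{\mu_{j-1}}\tau_j\Bigr)\Bigr]
\end{equation}
differs by $o(1)$ from the same expectation for the Markov chain with rates \eqref{eq:Q}. In particular, $Q_\mu\tau$ converges in law to a standard exponential variable, and the law of $\mu_1$ is within $o(1)$ of $(Q_{\mu\nu}/Q_\mu)_\nu$ in total variation.
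\end{theorem}

\subsection{Where a lost memory goes}

All switching saddles have the same height to order $N$, so one might expect a uniform destination. This fails in two different ways, according to whether the pairwise coupling is present.

\begin{theorem}\label{thm:dest}
In the range of Theorem~\ref{thm:EK}, let $P\to\infty$ and $\Gamma_2<\Gamma_1$.

(a) Let $J=0$. Equation~\eqref{eq:Q} then reads $Q_{\mu\nu}=A\exp[-NB-yq_s^2P/(24N)+Z_{\mu\nu}^2/(2\kappa)]$, where $q_s$ is the value of $q$ at $r_s$ and $A$ depends only on $y$. Let $t_1<t_2<\cdots$ be a unit-rate Poisson process on $(0,\infty)$ and $\mathsf e$ an independent standard exponential variable. Under the joint law of patterns, cue, and noise,
\begin{equation}\label{eq:stable}
A\Bigl(\frac P{\sqrt{\pi\ln P}}\Bigr)^{1/\kappa}\exp\Bigl(-NB-\frac{yq_s^2P}{24N}\Bigr)\,\tau
\ \Longrightarrow\ \frac{\mathsf e}{\sum_jt_j^{-1/\kappa}} .
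\end{equation}
The destination probabilities $\PP(\mu_1=\nu\mid\xi)$, ranked in decreasing order, converge in law to $(t_j^{-1/\kappa}/\sum_lt_l^{-1/\kappa})_j$. This is the Poisson--Dirichlet distribution $\mathrm{PD}(\kappa,0)$.

(b) Let $J>0$, and let $\nu_*$ maximize $Y_\nu$. For typical patterns, $\PP(\mu_1=\nu_*\mid\xi)\to1$ uniformly over all $\mu\ne\nu_*$.
\end{theorem}

The weights of $\mathrm{PD}(\kappa,0)$ have expected sum of squares $1-\kappa$ \cite{PY}. In case (a), two independent runs of the same network from the same memory therefore reach the same wrong pattern with average probability tending to $1-\kappa>1/2$. The time scale in Eq.~\eqref{eq:stable} is also not monotone in the load. It falls roughly as $P^{-1/\kappa}$, is smallest at $P\sim24N/(\kappa yq_s^2)$, and then grows.

In case (b), Theorem~\ref{thm:EK} shows that over any fixed number of transitions the network returns to $\nu_*$ at every second one. The sums $Y_\nu$ are known to control the depths of the wells in the Ising Hopfield model \cite{BG}. Here they also select the exit.

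\section{Analytical details of the lifetime exponent}\label{sec:exp}

In this section $P_*=o(N)$. The constants $c,C>0$ do not depend on $N$, $P$, or the patterns. We regard $\mathbb C^P$ as a real Euclidean space with inner product $a\cdot p=\re\sum_\lambda\bar a_\lambda p_\lambda$, and $e_\lambda$ denotes the standard basis. We write
\[
a[i]=\sum_\lambda a_\lambda\xi_i^\lambda,\qquad \Psi(a)=\frac1N\sum_i\ln I_0(|a[i]|).
\]
The integral of $e^{Na\cdot m}$ under the uniform measure is $e^{N\Psi(a)}$.

\subsection{The many-pattern landscape}\label{sec:landscape}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
We have $z=h/g(h)$ at $t=g(h)^2$, so $z'>0$ and $z\ge2$ by the Tur\'an inequality. The identity $g'=1-g/h-g^2$ gives $(1-t)z>1$ and $(1-t)(tz^2)'=2(tz)'$. Suppose that $z''$ has a first zero $t>0$, and put $l=z'/z$ there. Differentiating the last equation once and twice yields
\[
(1-t)(4l+2tl^2)-1-2tl=4l/z\le2l,\qquad
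t[(1-t)z-1]z'''=zz'[4-(3-5t)l].
\]
At a first zero $z'''\le0$, so $t<3/5$ and $l\ge4/(3-5t)$. The first relation then gives
\[
1\ge l[2-6t+2t(1-t)l]\ge\frac{4(6-20t+22t^2)}{(3-5t)^2}=1+\frac{15-50t+63t^2}{(3-5t)^2}.
\]
Both numerators are positive for all $t$, which is a contradiction.
\end{proof}

An \emph{orbit} is a circle $\cC=\{e^{i\varphi}m^*\}$. The \emph{well} of $\mu$ is the orbit of $r_se_\mu$. The \emph{saddles of $\mu$} are the orbit of $r_ue_\mu$ if $\Gamma_1=\Gamma$, and the two orbits of $\rho(e_\mu\mp ie_\nu)/\sqrt2$ for each $\nu\ne\mu$ if $\Gamma_2=\Gamma$. For $|p|<1$ put $\Phi(p)=S(|p|)-E(p)$.

\begin{lemma}\label{lem:land}
(a) If $|p_\mu|=\max_\lambda|p_\lambda|\ge r_0$, then $\Phi(p)\ge\Phi_1(r_s)+c\dist(p,\cC)^2$, where $\cC$ is the well of $\mu$.

(b) We have $\Phi_2\ge\Gamma$ on $[r_u,1)$. If $d_\mu(p)=0$, then $\Phi(p)\ge\Gamma$. Moreover, either $\Phi(p)\ge\Gamma+c$, or some saddle $\cC$ of $\mu$, supported in a pair $\{\mu,\nu\}$, satisfies
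\[
\Phi(p)-\Gamma+\omega^2\ge c\dist(p,\cC)^2,\qquad\omega=\re\bar p_\mu p_\nu .
\]
\end{lemma}

\begin{proof}
Let $r=|p|$. In both parts $\sum_\lambda|p_\lambda|^4\le|p_\mu|^2r^2$.

(a) With $b^2=r^2-|p_\mu|^2$ we get $\Phi(p)\ge\Phi_1(r)+yr^2b^2/24$. By the choice of $r_0$, $\Phi_1(r)\ge\Phi_1(r_s)+c(r-r_s)^2$ on $[r_0,1)$.

(b) On $[r_u,1)$ the minimum of $\Phi_2$ is attained at $r_u$ or at $\rho$. We have $\Phi_2(r_u)>\Gamma$, because $\Phi_2(r_u)>\Gamma_1$ if $x<2$ and $\Phi_2(0)=0>\Gamma_2$ if $x>2$. On this interval, therefore, $\Phi_2\ge\Gamma+c(r-\rho)^2$ if $\Gamma_2=\Gamma$, and $\Phi_2\ge\Gamma+c$ otherwise.

There are two ways to have $d_\mu(p)=0$. In the first, $|p_\mu|=|p_\nu|\ge r_u$ are the largest entries. If $b$ is the norm of the others, then $\Phi(p)\ge\Phi_2(r)+yr^2b^2/48$. The claim follows because $(r-\rho)^2+r^2b^2+\omega^2$ controls the squared distance to the two quadrature orbits.

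In the second, $|p_\mu|=r_u>0$ is the largest entry. The function $S(\sqrt t)$ is convex and vanishes at zero, so it is superadditive. Hence $\Phi(p)\ge\sum_\lambda\Phi_1(|p_\lambda|)\ge\Gamma_1+c\sum_{\lambda\ne\mu}|p_\lambda|^2$, since $\Phi_1(r)\ge cr^2$ on $[0,r_u]$.
\end{proof}

\subsection{Crosstalk and equilibrium weights}

An $N\times n$ matrix of independent signs has norm at most $\sqrt N+C\sqrt n+t$, except with probability $2e^{-ct^2}$ \cite[Theorem 5.39]{vershynin}. This fact, Hoeffding's inequality, and union bounds give two properties of typical patterns.

(P1) If $a$ has at most $n$ nonzero entries, the root mean square of $a[i]$ over $i$ is at most
\[
\Bigl(1+C\sqrt{[n\ln(eP/n)+\ln N]/N}\Bigr)|a| .
\]
If $a_\mu=a_\nu=0$, the same holds over each block $\{i:\xi_i^\mu\xi_i^\nu=\pm1\}$.

(P2) Every product of one to four distinct patterns has site average $O(\sqrt{\ln N/N})$.

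By duality in (P1), the $j$th largest of the $|m_\lambda|^2$ is at most $C/j+C\ln(eP/j)/N$. The $\lfloor\sqrt N\rfloor$ largest sum to at most $1+o(1)$, and the remaining overlaps satisfy
\begin{equation}\label{eq:tail}
\sum|m_\lambda|^4\le CN^{-1/2}+CP/N^2 .
\end{equation}
This argument uses only the Euclidean norm of the vector $(e^{i\theta_i})_i$. Let $\|\cdot\|_*$ be the $\ell^2$ norm if $J>0$ and the $\ell^4$ norm if $J=0$. Then
\begin{equation}\label{eq:op}
\Bigl\|\Bigl(N^{-1}\sum_i\xi_i^\lambda f_i\Bigr)_\lambda\Bigr\|_*\le(1+o(1))\,|f|/\sqrt N\qquad(f\in\mathbb C^N).
\end{equation}

Put $\chi_\mu=\min\{1,(Nd_\mu)_+\}$. Its gradient is polynomially bounded and vanishes almost everywhere outside the layer $\{0<d_\mu<1/N\}$.

\begin{lemma}\label{lem:weights}
$w(0<d_\mu<1/N)\le e^{-N\Gamma+o(N)}$ and $w(M_0^c)\le e^{-N\Phi_1(r_s)+o(N)}$.
\end{lemma}

\begin{proof}
If $J>0$, let $\hat m=m$ and $n=P$. If $J=0$, obtain $\hat m$ by setting to zero all overlaps of modulus below $N^{-1/2}\ln N$, and let $n$ be the number retained. In that case (P1) gives $n\le2N/\ln^2N$, and $N[E(m)-E(\hat m)]=o(N)$ by Eq.~\eqref{eq:tail}. The truncation does not affect membership in the two sets, since $r_0>0$. In both cases $|\hat m|\le1+o(1)$.

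Divide the values of $\hat m$ according to the retained indices, and then into cells of diameter $n/N$. There are at most $(CN/P)^{2P}$ cells if $J>0$, and at most $N^{Cn}$ for each $n$ if $J=0$. The total is $e^{o(N)}$. Let $p$ be a point of a cell, and let $a$ be a bounded vector supported on the retained indices. Apart from the discarded energy, the exponential Chebyshev inequality bounds the weight of the cell by
\begin{equation}\label{eq:cheb}
\exp\{-N[a\cdot p-\Psi(a)-E(p)]+O(n)\}.
\end{equation}
Take $a=hp/|p|$. Here $h=S'(|p|)$ if $|p|\le g(h_{\max})$, and $h=h_{\max}$ otherwise, for a large constant $h_{\max}$. By the Tur\'an inequality, $\ln I_0(\sqrt t)$ has negative second derivative. Jensen's inequality and (P1) give $\Psi(a)\le\ln I_0(h)+o(1)$. The bracket in Eq.~\eqref{eq:cheb} thus exceeds $\Gamma+1$ when $|p|>g(h_{\max})$, and is at least $\Phi(p)-o(1)$ otherwise. A point of the layer is within $1/N$ of $\{d_\mu=0\}$, so Lemma~\ref{lem:land} finishes the proof.
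\end{proof}

\subsection{Comparison with product measures}

For $p\in\mathbb C^P$ put $a=\nabla E(p)$. Let $\pi_p$ be the product probability measure with density proportional to $e^{Na\cdot m}$. Since $E$ is convex, it lies above its tangent plane at $p$, and so
\begin{equation}\label{eq:minor}
w\ge e^{-NG(p)}\pi_p,\qquad G(p)=a\cdot p-\Psi(a)-E(p).
\end{equation}
This holds at every load. We write $\pi^\lambda$ for $\pi_{r_se_\lambda}$, and $\pi^0$ for the uniform measure. Hoeffding's inequality and (P2) give $\pi^\lambda(M_\lambda)\ge1-e^{-cN}$, also for $\lambda=0$ when $x<2$.

\begin{lemma}\label{lem:transport}
Let $p(t)$, $0\le t\le1$, be a bounded path of bounded length along which all the fields $\nabla E(p(t))[i]$ are bounded by a constant. For $F\in H^1$,
\[
\pi_{p(0)}\bigl[(F-\pi_{p(1)}F)^2\bigr]\le N^Ce^{N\max_tG(p(t))}\,\cD(F).
\]
\end{lemma}

\begin{proof}
Each $\pi_{p(t)}$ is a product of measures on the circle with densities bounded above and below. The Poincar\'e inequality tensorizes, so Eq.~\eqref{eq:minor} bounds the variance of $F$ under $\pi_{p(t)}$ by $Ce^{NG(p(t))}\cD(F)$. The derivative of $\pi_{p(t)}F$ is the covariance of $F$ with $N\dot a\cdot m$, and the latter has variance at most $NP|\dot a|^2$. Apply the Cauchy--Schwarz inequality and integrate over $t$.
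\end{proof}

Call $p=p_1e_\mu-ip_2e_\nu$ with $p_1,p_2\ge0$ \emph{planar}. At a planar point $|a[i]|=|a|$ at every site, whatever the patterns are. Hence
\begin{equation}\label{eq:planar}
G(p)=a\cdot p-\ln I_0(|a|)-E(p)\le\Phi(p).
\end{equation}
From a planar point with $|p|\in(r_u,r_s)$, one can rotate at fixed radius to the nearer axis and then move radially to $r_s$, and $\Phi$ decreases throughout. From a point of an axis with $|p|\le r_u$, it decreases radially to the origin. We call these paths \emph{descents}.

\subsection{Dependence on the cue}\label{sec:cue}

Let $M=\bigcup_{\nu\ne\mu}M_\nu$. For $s>0$ and a quasi-continuous $F^\flat\in H^1$ with values in $[0,1]$, put
\begin{equation}\label{eq:F}
F(\theta)=\EE_\theta[e^{-s\tau}F^\flat(\theta(\tau))].
\end{equation}
We use the standard characterization of $F$ \cite[Theorem 4.3.1]{FOT}. It is quasi-continuous, and it minimizes $\cD(F)+s\int F^2dw$ among the $H^1$ functions that equal $F^\flat$ quasi-everywhere on $M$. Consequently
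\begin{equation}\label{eq:weak}
\cD(F)\le\cD(F^\flat)+s\,w(M_0^c),\qquad
\int\nabla F\cdot\nabla f\,dw+s\int Ff\,dw=0
\end{equation}
for every $f\in H^1$ that vanishes near $M$.

\begin{lemma}\label{lem:cue}
If $s\to0$ and $\pi^\mu[(F-c_N)^2]\le e^{-cN}$ for some numbers $c_N\in[0,1]$, then $\EE F(\theta(0))=c_N+o(1)$.
\end{lemma}

\begin{proof}
Let $\bar\theta_i-\arg\xi_i^\mu$ be independent solutions of Eq.~\eqref{eq:MV}, with the same initial data and noise as $\theta$. The drift of $\theta_i$ is $\im(e^{-i\theta_i}b_i(\theta))$, where $b_i=\nabla E(m)[i]$. On bounded sets $\nabla E$ is Lipschitz from $\|\cdot\|_*$ to its dual norm. By Eq.~\eqref{eq:op} and its dual, $b$ is Lipschitz in Euclidean norm, uniformly in $N$.

At $\bar\theta(t)$ we have $m_\mu=r(t)+o(1)$. The other overlaps have means $r(t)Z_{\mu\lambda}/\sqrt N$. This vector has norm $\|\cdot\|_*=o(1)$, by Eq.~\eqref{eq:op} with $f=\xi^\mu$. Their fluctuations also have norm $o(1)$, by a second or fourth moment bound. Thus $b_i(\bar\theta)-\xi_i^\mu V'(r(t))$ tends to zero in mean square over the sites.

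Gronwall's inequality now gives $\sup_{t\le T}|\theta-\bar\theta|=o(\sqrt N)$ in probability, for each fixed $T$. The paths $\bar\theta/\sqrt N$ are equicontinuous in probability, so the estimates on the overlaps hold uniformly on $[0,T]$. In particular $\PP(\tau\le T)\to0$.

Fix $\varepsilon>0$, and consider independent oscillators in the constant fields $\xi_i^\mu V'(r_s)$. Choose $T_1$ so large that their law at time $T_1$, from any initial point, is at most $e^{\varepsilon N}\pi^\mu$. Since $r(t)\to r_s$, we can then choose $T_0$ so that the squared difference between their drift and the true drift has integral below $\varepsilon N$ over $[T_0,T_0+T_1]$, with probability $1-o(1)$. Switch the difference off when the integral reaches $\varepsilon N$. The Girsanov density of the modified process has second moment at most $e^{\varepsilon N/2}$. Hence, uniformly over sets $\mathcal B$,
\[
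\PP(\theta(T_0+T_1)\in\mathcal B)\le o(1)+e^{\varepsilon N}\pi^\mu(\mathcal B)^{1/2}.
\]
Take $\mathcal B=\{|F-c_N|>e^{-cN/4}\}$ and $\varepsilon<c/4$, and apply the Markov property at $T_0+T_1$.
\end{proof}

We can now check that $\psi(0)=0$ is an admissible cue. The process $|\psi|$ is a reflected diffusion on $[0,\pi]$, and it decreases stochastically when the field is increased. Comparison with the stationary process in the field $V'(r_s)$ shows that Picard iteration for Eq.~\eqref{eq:MV} preserves $r(\cdot)\ge r_s$. Comparison with constant fields shows that $\bar r=\limsup r(t)$ satisfies $\bar r\le g(V'(\bar r))$. This forces $\bar r\le r_s$.

\subsection{Proof of Theorem~\ref{thm:exp}}

Take $F^\flat=1$, so that $F=\EE_\theta e^{-s\tau}$, and let $0<\varepsilon<B$.

\paragraph{Lower bound.} Let $s=e^{-N(B-\varepsilon)}$. The choice $f=\chi_\mu^2F$ in Eq.~\eqref{eq:weak} gives
\[
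\cD(\chi_\mu F)+s\int\chi_\mu^2F^2dw=\int F^2|\nabla\chi_\mu|^2dw\le e^{-N\Gamma+o(N)}.
\]
By Eq.~\eqref{eq:minor}, $\pi^\mu(\chi_\mu^2F^2)\le e^{-\varepsilon N+o(N)}$. Since $\chi_\mu=1$ on $M_\mu$, Lemma~\ref{lem:cue} applies with $c_N=0$. Thus $s\tau\to\infty$ in probability.

\paragraph{Upper bound.} Let $s=e^{-N(B+\varepsilon)}$. Equation~\eqref{eq:weak} and Lemma~\ref{lem:weights} give $\cD(F)\le e^{-N(\Gamma+\varepsilon)+o(N)}$. The two descents from a saddle of $\mu$ form a path with $G\le\Gamma$, which joins $r_se_\mu$ to the origin or to another well. At the far end the product measure is concentrated on $M$, where $F=1$. Lemmas~\ref{lem:transport} and \ref{lem:cue} give $\EE e^{-s\tau}\to1$. \qed

\section{Analytical details of the transition rates}\label{sec:rates}

From now on $P_*\le N^\gamma$. Fix $\gamma'\in(\gamma,1/5)$ and put $\ell=N^{\gamma'/2}$. Then $(1+P_*)\ln^4N=o(\ell^2)$, and $\ell^5/\sqrt N$ is a negative power of $N$.

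\subsection{Localization near the orbits}

For a well or saddle $\cC$, let $\cA$ be the set of all pattern indices if $J>0$, and the support of $\cC$ if $J=0$. The overlaps $m_\cA$ will be treated explicitly. The others contribute the energy $R=N\sum_{\lambda\notin\cA}V(|m_\lambda|)$. With $\vartheta(t)=\min\{1,(2-t)_+\}$, define the cutoff
\[
\Theta=\Theta_\cC=\vartheta\bigl(\sqrt N\dist(m_\cA,\cC)/\ell\bigr)\,\vartheta(R/\ell^2).
\]
Its support is the \emph{box} of $\cC$. For large $N$ the boxes are disjoint, the box of the well of $\mu$ lies in $M_\mu$, and the box of a saddle meets no $M_\lambda$.

\begin{lemma}\label{lem:fine}
Lemma~\ref{lem:weights} holds with $o(\ell^2)$ in place of $o(N)$. The part of the layer on which $\Theta_\cC<1$ for every saddle $\cC$ of $\mu$ has weight at most $e^{-N\Gamma-c\ell^2}$. For the well $\cC$ of $\mu$, $w(d_\mu>0,\ \Theta_\cC<1)\le e^{-N\Phi_1(r_s)-c\ell^2}$.
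\end{lemma}

\begin{proof}
We refine the proof of Lemma~\ref{lem:weights}. The discarded energy is now $O(P\ln^4N/N)=o(\ell^2)$. Cells that already gain a factor $e^{-cN}$ can be ignored. For any other cell, Lemma~\ref{lem:land} provides an orbit $\cC$ supported in a pair $\{\mu,\nu\}$. Let $b$ be the norm of $p$ off this pair, and put $\epsilon=\sqrt{n\ln N/N}$.

By (P1) and (P2), the mean of $|a[i]|^2$ on the block $\xi_i^\mu\xi_i^\nu=\pm1$ is at most
\[
h^2\pm2(h/|p|)^2\omega+C\epsilon b+o(1)b^2,
\]
and each block contains a fraction $\frac12+O(\epsilon)$ of the sites. Apply Jensen's inequality on each block, and then the strict concavity of $\ln I_0(\sqrt t)$. This gives
\[
\Psi(a)\le\ln I_0(h)-c\omega^2+C\epsilon(b+|\omega|)+o(1)b^2 .
\]
Since $b+|\omega|\le C\dist(p,\cC)$, Lemma~\ref{lem:land} bounds the expression \eqref{eq:cheb} by
\[
\exp[-N\Phi(\cC)-cN\dist(p,\cC)^2+Cn\ln N].
\]
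Counting cells only changes $C$. If $J>0$, then $n\ln N=o(\ell^2)$. If $J=0$, then $N\dist(p,\cC)^2\ge(n-2)\ln^2N$, which absorbs the last term up to $O(\ln N)$. Finally, $\Theta_\cC<1$ implies $N\dist(\hat m,\cC)^2\ge c\ell^2$. Indeed, if $R>\ell^2$, at least half of $R$ comes from retained overlaps.
\end{proof}

\subsection{Expansion in a box}

All the sets that we use are invariant under a common rotation of the phases. The reflection $\theta\mapsto-\theta$ exchanges the two quadrature orbits. It therefore suffices to treat $m^*=re_\mu$ with $r=r_s,r_u$, and $m^*=r(e_\mu-ie_\nu)/\sqrt2$ with $r=\rho$. Put $\sigma_i=1$ in the first case and $\sigma_i=\xi_i^\mu\xi_i^\nu$ in the second.

In both cases $\nabla E(m^*)[i]=he^{i\varphi_i}$ for certain angles $\varphi_i$. Under $\pi_*=\pi_{m^*}$, the angles $\psi_i=\theta_i-\varphi_i$ are independent with law $\av\cdot$. The complex component of $m$ along $m^*/r$ is $n_0=N^{-1}\sum e^{i\psi_i}$. In the quadrature case, its component along $(e_\nu-ie_\mu)/\sqrt2$ is $n_1=N^{-1}\sum\sigma_ie^{i\psi_i}$, and
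\begin{equation}\label{eq:n}
|m_\mu|^2,\ |m_\nu|^2=\tfrac12(|n_0|^2+|n_1|^2)\pm\im\bar n_0n_1 .
\end{equation}
Let $\zeta_j$ be the coordinates of $\zeta=\sqrt N(m_\cA-m^*)$ in the orthonormal directions listed below. They diagonalize the Hessian of $E$, with eigenvalues $k_j$. Under $\pi_*$ they have variances $v_j$ and means $\bar\zeta_j$. The index $\lambda$ runs over the elements of $\cA$ outside the support of $m^*$.
\[
\begin{array}{l|c|c|c}
\text{direction}&k_j&v_j&\bar\zeta_j\\ \hline
\im n_0&h/r&r/h&0\\
\re n_0&k&v&0\\
\re n_1\ \text{(quadrature)}&h/r&v&rZ_{\mu\nu}\\
\im n_1\ \text{(quadrature)}&k&r/h&0\\
\re m_\lambda,\ \im m_\lambda\ \text{(one pattern)}&x&v,\ \ r/h&rZ_{\mu\lambda},\ \ 0\\
\re m_\lambda,\ \im m_\lambda\ \text{(quadrature)}&x&(1-r^2)/2&rZ_{\mu\lambda}/\sqrt2,\ \ -rZ_{\nu\lambda}/\sqrt2
\end{array}
\]
Give the index $0$ to the neutral direction $\im n_0$, for which $k_0v_0=1$. At a saddle, give the index $1$ to the unstable direction, which is $\re n_0$ for melting and $\im n_1$ for switching. Then $\zeta_1=N^{-1/2}\sum\sigma_iu_0(\psi_i)$, $k_1=k$, and $kv_1>1$. All other directions are \emph{stable}, meaning that $k_jv_j<1$. This follows from $v<r/h$, $x<h/r$, and the nondegeneracy of the radial minima.

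\paragraph{The phase mode.} Let $\varphi=\arg n_0$. The integral of a rotation-invariant function over the box is $\pi\sqrt N$ times its integral over the \emph{slice} $|\varphi|\le N^{-1/2}$. On the slice $\zeta_0=r\sqrt N\varphi+o(1)$ and $|\zeta|=\sqrt N\dist(m_\cA,\cC)+O(1)\le3\ell$. Taylor's formula gives there
\begin{equation}\label{eq:taylor}
dw=\exp\Bigl[-N\Phi(\cC)+\tfrac12\sum_jk_j\zeta_j^2+R+o(1)\Bigr]d\pi_*\le e^{-N\Phi(\cC)+C\ell^2}d\pi_* .
\end{equation}

\paragraph{The remaining patterns.} If $J>0$ then $R=0$. Let $J=0$. The average of $N^2|m_\lambda|^4$ over $\xi^\lambda$ is $2+|N^{-1}\sum e^{2i\theta_i}|^2-2/N$. We have $\av{\cos2\psi}=q$, while $e^{2i\varphi_i}$ is $1$ for one pattern and $-i\sigma_i$ in quadrature. Given the patterns in $\cA$, the variables $\pi_*(N^2|m_\lambda|^4)$, $\lambda\notin\cA$, are independent and have bounded moments of every order. Their sum is thus within $N^{3/4}$ of its mean, except with probability smaller than any power of $N$. For typical patterns and all orbits, it follows that
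\begin{equation}\label{eq:Rbar}
\bar R:=\pi_*R=o(1)+\frac{yP}{24N}\times\begin{cases}2+q^2&\text{(one pattern)},\\2&\text{(quadrature)}.\end{cases}
\end{equation}
This holds trivially for $J>0$ as well. By Eq.~\eqref{eq:op}, $R^{1/4}$ has Lipschitz constant $CN^{-1/4}$. Hence $|\nabla R|\le C\ell^{3/2}N^{-1/4}$ in the box.

\paragraph{Regular configurations.} Call $\theta$ \emph{regular} if $|R^{1/4}-\bar R^{1/4}|\le N^{-1/4}\ell\ln N$ and
\[
\Bigl|N^{-1/2}\sum_ic_i[f(\psi_i)-\av f]\Bigr|\le\ell\ln N
\]
whenever $c_i$ is a product of at most four patterns and $f$ is one of the finitely many smooth functions that occur in Lemma~\ref{lem:X} and its proof. On regular configurations $R=\bar R+o(1)=o(\ell^2)$.

Hoeffding's inequality and the dimension-free logarithmic Sobolev inequality for $\pi_*$ show that the irregular set has probability at most $e^{-c\ell^2\ln^2N}$. By Eq.~\eqref{eq:taylor}, its weight in the slice is at most $e^{-N\Phi(\cC)-\ell^2\ln N}$. The functions to be integrated below are polynomially bounded, so we discard this set.

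\subsection{The reaction coordinate}

At a saddle, let $u=c_*(\Lambda-L_h)^{-1}u_0$, with $c_*>0$ chosen so that $\av{u'^2}=\Lambda$. The function $u$ is smooth, has mean zero, and has the parity of $u_0$. Equation~\eqref{eq:disp} says that $k\av{u_0'u'}=c_*$. Put $\varsigma=\av{u_0u}>0$. Pairing $(\Lambda-L_h)u=c_*u_0$ with $u_0$ and with $u$ gives $\Lambda\varsigma+c_*/k=c_*v_1$ and $\Lambda(1+\av{u^2})=c_*\varsigma$. Hence
\begin{equation}\label{eq:id}
(1+\av{u^2})(kv_1-1)=k\varsigma^2 .
\end{equation}
Define $X_0=N^{-1/2}\sum\sigma_iu(\psi_i)$ and its rotation-invariant version $X=N^{-1/2}\sum\sigma_iu(\psi_i-\varphi)$.

\begin{lemma}\label{lem:X}
Put $\epsilon=\ell\ln N/\sqrt N$. On the regular part of the slice, $X_0=O(\ell\ln N)$ and
\[
X=X_0+O(\epsilon),\qquad|\nabla X|^2=\Lambda+O(\epsilon),\qquad LX-X|\nabla X|^2=O(\ell^{3/2}N^{-1/4})=o(1/\ell).
\]
\end{lemma}

\begin{proof}
Write $\partial=\sum_i\partial_{\theta_i}$. We have $\partial X_0=O(\ell\ln N)$, because either $\av{u'}=0$ or (P2) applies to $\sigma$. Also $\partial^2X_0=O(\sqrt N)$ and $|\nabla\partial X_0|=O(1)$. This gives $X=X_0+O(\epsilon)$. For the other claims we may rotate to $\varphi=0$, which changes the sums in the definition of regularity by $O(1)$.

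The drift is the vector $(-h\sin\psi_i)_i+\sum_j\eta_j\nabla\zeta_j+\nabla R$, where $\eta=(k_j\zeta_j)_j+O(\ell^2/\sqrt N)$ in norm. Regularity, parity, and (P2) give $\nabla\zeta_j\cdot\nabla X_0=\av{u_0'u'}\mathbf 1_{j=1}+O(\epsilon)$. Therefore
\[
LX_0=N^{-1/2}\sum_i\sigma_i(L_hu+c_*u_0)(\psi_i)+O\bigl(|\cA|^{1/2}\ell\epsilon+|\nabla R|\bigr)=\Lambda X_0+O(\ell^{3/2}N^{-1/4}).
\]
Next, $\partial_{\theta_i}\varphi=\cos\psi_i/(Nn_0)$ and $\Delta\varphi=O(1/N)$. The last two terms of the drift have norm $O(\ell)$ by (P1), and $\av{\sin\psi\cos\psi}=0$. Thus $L\varphi=O(\epsilon)$. The claims now follow from $|\nabla X_0|^2=\Lambda+O(\epsilon)$ and the chain rule,
\[
\nabla X=\nabla X_0-\partial X_0\,\nabla\varphi,\qquad
LX=LX_0-\partial X_0\,L\varphi-2\nabla\partial X_0\cdot\nabla\varphi+\partial^2X_0\,|\nabla\varphi|^2 .\qedhere
\]
\end{proof}

Under $\pi_*$, the covariance of $\zeta_1$ and $X_0$ is $\varsigma$. All other covariances between distinct members of $(\zeta_j,X_0)$ are $O(\sqrt{\ln N/N})$, by parity and (P2). Expanding the logarithmic moment generating function site by site gives, uniformly for $|\eta|,|z|\le C\ell$,
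\begin{equation}\label{eq:mgf}
\ln\pi_*e^{\eta\cdot\zeta-zX_0}=\eta\cdot\bar\zeta+\tfrac12\sum_jv_j\eta_j^2-z\varsigma\eta_1+\tfrac12z^2\av{u^2}+o(1).
\end{equation}
Indeed, the site exponents are bounded by numbers of size $O(|\cA|^{1/2}\ell/\sqrt N)$ whose squares sum to $O(\ell^2)$. The cubic terms and the neglected covariances therefore contribute $O(\ell^4/\sqrt N)$. At a well the same formula holds with $z=0$. Note that $|\bar\zeta|^2=O(|\cA|\ln N)=o(\ell^2)$.

We shall use the particular value $z=z(\eta_1)=(kv_1-1)\eta_1/(k\varsigma)$. For this value, Eq.~\eqref{eq:id} gives
\begin{equation}\label{eq:z}
-\frac{\eta_1^2}{2k}+\frac{v_1\eta_1^2}2-z\varsigma\eta_1+\frac{z^2\av{u^2}}2=-\frac{z^2}2 .
\end{equation}
Finally, define
\begin{equation}\label{eq:cW}
\cW_\cC=\sqrt{2\pi Nrh}\;e^{-N\Phi(\cC)+\bar R}\prod_{j\ne0}|1-k_jv_j|^{-1/2}\exp\frac{k_j\bar\zeta_j^2}{2(1-k_jv_j)}=e^{-N\Phi(\cC)+o(\ell^2)}.
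\end{equation}
By the table and Eq.~\eqref{eq:Rbar}, this is $(1+o(1))\sqrt{2\pi N}e^{yP/(12N)}$ times the corresponding expression \eqref{eq:W1} or \eqref{eq:W2}.

\begin{lemma}\label{lem:gauss}
For a well, $\int\Theta\,dw\sim\cW_\cC$. For a saddle, $\int\Theta e^{-X^2}dw\sim\cW_\cC$ and $\int\Theta e^{-X^2/2}dw\le C\ell\,\cW_\cC$.
\end{lemma}

\begin{proof}
We treat a saddle. For a well, omit $X$ and the index $1$. Restrict the integral to the regular part of the slice, where $X^2=X_0^2+o(1)$. Let $\eta$ have independent centered Gaussian coordinates with variances $k_j$. For $|\zeta|\le3\ell$ and a large constant $C_1$,
\[
e^{\frac12\sum k_j\zeta_j^2}=(1+o(1))\,\EE_\eta[e^{\eta\cdot\zeta};\,|\eta|\le C_1\ell],
\]
because the tilt shifts $\eta$ by $O(\ell)$ and its total variance is $o(\ell^2)$. Insert this in Eq.~\eqref{eq:taylor} and exchange the integrals.

In Eq.~\eqref{eq:mgf}, the stable coordinates $\eta'$ contribute the factor $\exp\sum_j(\eta_j\bar\zeta_j+v_j\eta_j^2/2)$. Its expectation is the product over stable $j$ in Eq.~\eqref{eq:cW}. Under the Gaussian law weighted by this factor, $\EE|\eta'|^2=o(\ell^2)$.

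Fix $\eta_0$ and $\eta_1$, and let $|\eta'|=o(\ell)$. Under $\pi_*$ tilted by $e^{\eta\cdot\zeta}$, the vector $\zeta$ has mean $\bar\zeta+O(|\eta|)$ and total variance $O(|\cA|)$. The configuration is regular with probability $1-o(1)$, by Eq.~\eqref{eq:mgf} and the Cauchy--Schwarz inequality. Hence $\Theta=1$ with probability $1-o(1)$. By Eq.~\eqref{eq:mgf}, the pair $(\zeta_0,X_0)$ converges to a Gaussian law that does not depend on $\eta'$.

To pass to the limit under the integral over $(\eta_0,\eta_1)$, use the bounds $e^{\eta_0\zeta_0}\le e^{|\eta_0|}$ on the slice and $e^{-X_0^2}\le e^{-zX_0+z^2/4}$, with $z=z(\eta_1)$. By Eqs.~\eqref{eq:mgf} and \eqref{eq:z}, the integrand, including the density of $(\eta_0,\eta_1)$, is at most the stable factor times
\[
C\exp\bigl[-\eta_0^2/(2k_0)+|\eta_0|-z(\eta_1)^2/4\bigr].
\]
This is integrable. By dominated convergence, the remaining factor is asymptotic to
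\[
\pi\sqrt N\;\EE[e^{k_0\zeta_0^2/2};|\zeta_0|\le r]\;\EE e^{k\zeta_1^2/2-X_0^2}
=\sqrt{2\pi Nrh}\,\bigl[(1-kv_1)(1+2\av{u^2})+2k\varsigma^2\bigr]^{-1/2},
\]
where the variables are now centered Gaussians with the limiting covariances. The bracket equals $kv_1-1$ by Eq.~\eqref{eq:id}.

For the last claim, use $e^{-X_0^2/2}\le e^{-zX_0+z^2/2}$ instead. The bound then has no decay in $\eta_1$, and the range of $\eta_1$ has length $O(\ell)$.
\end{proof}

\subsection{The flux through a saddle}

Let $\cN$ be the standard normal distribution function. The \emph{shell} $\Sigma$ is the part of the box where $\Theta<1$. Suppose that the saddle $\cC$ leads from $\mu$ to $\nu$, with $\nu=0$ for melting.

\begin{lemma}\label{lem:flux}
We have
\begin{equation}\label{eq:shell}
\int_\Sigma\bigl[e^{-X^2}+(\cN(X)-\chi_\mu)^2\bigr]dw\le e^{-N\Gamma-c\ell^2}.
\end{equation}
If $F$ is rotation invariant, $0\le F\le1$, and $\cD(F)\le e^{-N\Gamma+o(\ell^2)}$, then
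\begin{equation}\label{eq:flux}
\int\Theta\,\nabla\cN(X)\cdot\nabla F\,dw=\frac\Lambda{2\pi}\cW_\cC\,[\pi^\mu F-\pi^\nu F+o(1)].
\end{equation}
\end{lemma}

\begin{proof}
Divide the regular part of the slice of $\Sigma$ into $N^{C|\cA|}=e^{o(\ell^2)}$ cells, on each of which $\zeta$ varies by at most one. Let $\zeta^c$ be a value taken on a cell, and put $t=\zeta_1^c$. Then $|\zeta^c|\ge\ell/2$ and $|\zeta_0^c|\le1$.

For melting, $\sqrt Nd_\mu=\zeta_1+o(1)$. For switching, $\sqrt Nd_\mu=\sqrt2\zeta_1+o(1)$, by Eq.~\eqref{eq:n} and $\rho/\sqrt2>r_u$. Thus $\chi_\mu=1$ on the cell if $t>2$, and $\chi_\mu=0$ if $t<-2$.

\emph{Weight of a cell.} The indicator of the cell is at most $e^{\eta\cdot(\zeta-\zeta^c)+|\eta|}$. Take $\eta_0=0$, $\eta_1=kt$, $z=z(\eta_1)$, and $\eta_j=\zeta_j^c/v_j$ for stable $j$. Equations~\eqref{eq:taylor}, \eqref{eq:mgf}, and \eqref{eq:z} give
\[
\int_{\rm cell}e^{-zX+z^2/4}dw\le\exp\Bigl[-N\Gamma-\frac12\sum_{j\ \rm stable}(v_j^{-1}-k_j)(\zeta_j^c)^2-\frac{z^2}4+o(\ell^2)\Bigr]\le e^{-N\Gamma-c\ell^2}.
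\]
If $|t|>2$, each of the two integrands in Eq.~\eqref{eq:shell} is at most $e^{-zX+z^2/4}$. For the second one this is the Gaussian Chernoff bound, since $z$ has the sign of $t$. If $|t|\le2$, the same computation with $\eta_1=z=0$ bounds the whole weight of the cell by $e^{-N\Gamma-c\ell^2}$. This proves Eq.~\eqref{eq:shell}.

\emph{Values of $F$ on a cell.} For $p=m^*+\zeta/\sqrt N$ with $|\zeta|\le C\ell$, Taylor's formula and Eq.~\eqref{eq:mgf} give
\[
NG(p)=N\Gamma+\tfrac12\sum_jk_j(1-k_jv_j)\zeta_j^2+o(\ell^2).
\]
Let $p^c$ correspond to $\zeta^c$, with $|t|>2$. Starting from $p^c$, first shrink all coordinates other than $\zeta_1$ to zero, and then increase $|\zeta_1|$ to $3\ell\sqrt{kv_1}$. The quadratic form does not increase along these two segments. The point reached is planar, and there
\[
N\Phi=N\Gamma+\tfrac12(v_1^{-1}-k)\,9\ell^2kv_1+o(1)\le NG(p^c)+o(\ell^2).
\]
Continue along a descent. It ends in the well of $\mu$ if $t>0$, and in the well of $\nu$, or at the origin, if $t<0$. By Eq.~\eqref{eq:planar}, $NG\le NG(p^c)+o(\ell^2)$ on the whole path.

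On the cell, $NE(m)$ exceeds its tangent plane at $p^c$ by $R+O(1)$. Hence $dw\le e^{-NG(p^c)+o(\ell^2)}d\pi_{p^c}$ there. Lemma~\ref{lem:transport} now gives
\[
\int_{\rm cell}\bigl[F-\chi_\mu\pi^\mu F-(1-\chi_\mu)\pi^\nu F\bigr]^2dw\le e^{o(\ell^2)}\cD(F).
\]
Put $\tilde F=\pi^\nu F+(\pi^\mu F-\pi^\nu F)\cN(X)$. Summing over the cells and using Eq.~\eqref{eq:shell}, we obtain
\begin{equation}\label{eq:level}
\int_\Sigma(F-\tilde F)^2dw\le e^{-N\Gamma+o(\ell^2)}.
\end{equation}

\emph{The flux.} With $\tilde F$ in place of $F$ on the left, Eq.~\eqref{eq:flux} follows from Lemmas~\ref{lem:X} and \ref{lem:gauss}. After an integration by parts, the difference is
\[
-\int(F-\tilde F)\,\cN'(X)\bigl[\Theta\,(LX-X|\nabla X|^2)+\nabla\Theta\cdot\nabla X\bigr]dw .
\]
The first term is $o(1/\ell)\cdot C\ell\,\cW_\cC$, by the same two lemmas. The second is at most $e^{-N\Gamma-c\ell^2}$, by the Cauchy--Schwarz inequality and Eqs.~\eqref{eq:shell} and \eqref{eq:level}.
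\end{proof}

\subsection{Proof of Theorem~\ref{thm:EK}}

Call a function $f$ \emph{tame} if it is quasi-continuous, takes values in $[0,1]$, is invariant under rotation and reflection, and satisfies $\cD(f)\le e^{-N\Gamma+o(\ell^2)}$. Let $f_0\in[0,1]$ be a constant, and let $f_\nu$, for $\nu\ge1$ and $\nu\ne\mu$, be uniformly tame. Define $F$ by Eq.~\eqref{eq:F} with
\[
s=s_1Q_\mu=e^{-NB+o(\ell^2)},\qquad F^\flat=f_0+\sum_{\nu\ne0,\mu}\chi_\nu(f_\nu-f_0).
\]
At most one $\chi_\nu$ is nonzero at any point, and $F^\flat=f_\nu$ on $M_\nu$. By Eq.~\eqref{eq:weak} and Lemma~\ref{lem:fine}, $F$ is tame. We claim that
\begin{equation}\label{eq:step}
\pi^\mu F=\frac1{1+s_1}\sum_{\nu\ne\mu}\frac{Q_{\mu\nu}}{Q_\mu}\,\pi^\nu f_\nu+o(1).
\end{equation}

In Eq.~\eqref{eq:weak} take $f=\chi_\mu+\sum_\cC\Theta_\cC[\cN(X_\cC)-\chi_\mu]$, where the sum runs over the saddles of $\mu$. Then
\[
\nabla f=\sum_\cC\Theta_\cC\nabla\cN(X_\cC)+\Bigl(1-\sum_\cC\Theta_\cC\Bigr)\nabla\chi_\mu+\sum_\cC[\cN(X_\cC)-\chi_\mu]\nabla\Theta_\cC .
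\]
By Lemma~\ref{lem:fine} and Eq.~\eqref{eq:shell}, the last two terms have squared $L^2(w)$ norm at most $e^{-N\Gamma-c\ell^2}$. Since $F$ is tame, their pairing with $\nabla F$ is negligible compared with each $\cW_\cC$. The pairing of the first term with $\nabla F$ is given by Eq.~\eqref{eq:flux}, in which $\pi^\nu F=\pi^\nu f_\nu+o(1)$.

The function $f$ equals one on the box of the well. The rest of the set $\{f>0\}$ has negligible weight, by Lemma~\ref{lem:fine} and Eq.~\eqref{eq:taylor}. By Lemma~\ref{lem:transport}, the variance of $F$ under $\pi^\mu$ is at most $e^{-NB+o(N)}$. Equation~\eqref{eq:taylor} and Lemma~\ref{lem:gauss} therefore give $\int Ff\,dw=[\pi^\mu F+o(1)]\cW_{\rm well}$.

Divide Eq.~\eqref{eq:weak} by $\cW_{\rm well}$, and recall that two quadrature orbits lead to each $\nu\ge1$. The result is
\[
\sum_{\nu\ne\mu}Q_{\mu\nu}(\pi^\mu F-\pi^\nu f_\nu)+s_1Q_\mu\pi^\mu F=o(Q_\mu),
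\]
which is Eq.~\eqref{eq:step}.

Now regard the expectation \eqref{eq:chain} as a function of the initial point. By the strong Markov property it is of the form $F$, where $f_\nu$ is the corresponding expectation for $n-1$ transitions starting from the label $\nu$. By induction on $n$, it is tame and its $\pi^\mu$ average is within $o(1)$ of the value for the Markov chain. Lemma~\ref{lem:cue} replaces this average by the expectation from the cue. The statements about $\tau$ and $\mu_1$ follow by taking $n=1$, first with $U=1$ and then with $s_1\downarrow0$. \qed

\subsection{Proof of Theorem~\ref{thm:dest}}

\paragraph{Pure four-body coupling.} For fixed $\mu$, the $Z_{\mu\nu}$ are independent normalized sums of $N$ signs. Cram\'er's moderate deviation theorem says that their tails are asymptotic to the Gaussian tail, uniformly for large arguments of size $o(N^{1/6})$. Put $T_\nu=e^{Z_{\mu\nu}^2/(2\kappa)}$ and $b_P=(P/\sqrt{\pi\ln P})^{1/\kappa}$. Then
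\[
P\,\PP(T_\nu>tb_P)\to t^{-\kappa}\quad(t>0),\qquad
\PP(T_\nu>t)\le Ct^{-\kappa}(\ln t)^{-1/2}\quad(2\le t\le b_P).
\]
By the first relation, the points $T_\nu/b_P$ converge to the Poisson process $\{t_j^{-1/\kappa}\}$. By the second, and because $\kappa<1$, the points below $\varepsilon$ have expected sum at most $C\varepsilon^{1-\kappa}+o(1)$. The ranked points and their sum therefore converge jointly. Theorem~\ref{thm:EK} gives part (a).

\paragraph{Nonzero pairwise coupling.} Here $Q_{\mu\nu}$ depends on $\nu$ through $\exp[x\rho^2Y_\nu/(4D)+O(Z_{\mu\nu}^2)]$, and $\max Z_{\mu\nu}^2=O(\ln P)$ for typical patterns. It suffices to show that the largest $Y_\nu$ exceeds all the others by at least $\Delta/2$, where $\Delta=\sqrt P/\ln^2P$.

We use Zhai's theorem \cite{zhai}. For $N$ independent, identically distributed, centered vectors in $\mathbb R^d$ of norm at most $b$, the normalized sum is within $5b\sqrt d(1+\ln N)/\sqrt N$, in quadratic Wasserstein distance, of the Gaussian with the same covariance. Apply this to $(\xi_i^\mu\xi_i^\nu)_{\mu<\nu}$, for which $b^2=d\le P^2$. With probability $1-o(1)$, the array $Z$ is within Euclidean distance $N^{-c}$ of an array of independent standard Gaussians. This changes each $Y_\nu$ by $o(\Delta)$. We may therefore take $Z$ to be Gaussian and look for a gap $\Delta$.

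Choose $t$ so that a $\chi^2_{P-2}$ variable exceeds $t$ with probability $p=\sqrt{\ln P}/P$. Then $\sqrt P\ll t-P=O(\sqrt{P\ln P})$. The $\chi^2_{P-2}$ density is decreasing on $[t-3\Delta,\infty)$, and its logarithmic slope within $\sqrt P$ of $t$ is $O(\sqrt{\ln P/P})$. Every interval of length $4\Delta$ in that half-line thus has probability at most $Cp(\ln P)^{-3/2}$.

For $\nu\ne\lambda$, the variables $Y_\nu-Z_{\nu\lambda}^2$ and $Y_\lambda-Z_{\nu\lambda}^2$ are independent $\chi^2_{P-2}$, and $\PP(Z_{\nu\lambda}^2>\Delta)\le2e^{-\Delta/2}$. Hence
\[
\PP(Y_\nu>t)\ge p,\qquad\PP(Y_\nu>t,\ Y_\lambda>t)\le(1+o(1))p^2,\qquad
\PP(Y_\nu>t,\ |Y_\nu-Y_\lambda|\le\Delta)\le\frac{Cp^2}{(\ln P)^{3/2}} .
\]
Since $Pp\to\infty$, the first two bounds and the second moment method give $\max_\nu Y_\nu>t$ with probability $1-o(1)$. The third bound, summed over pairs, is $O((\ln P)^{-1/2})$. This establishes the gap, and Theorem~\ref{thm:EK} gives part (b). \qed

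\section*{Conclusions}

At the loads of Theorem~\ref{thm:exp}, the lifetime of a memory in the $J$--$K$ network is set by a competition between melting and switching. The switching barrier is obtained from the single-pattern free energy with $K$ replaced by $K/2$. The single-pattern prediction holds throughout the bistable region when $K\le6J$, and fails in part of it when $K>6J$.

At the loads of Theorem~\ref{thm:EK}, the absolute rates follow from Bessel functions, the mutual overlaps of the patterns, and one eigenvalue problem on the circle. When switching has the lower barrier and many patterns are stored, the errors of the memory are largely determined by the patterns themselves. Without pairwise coupling, a lost memory is replaced by one of the few patterns most correlated with it. With pairwise coupling, it is replaced by the pattern most correlated with the stored set as a whole, unless it was that pattern.

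These results concern identical oscillators at fixed positive temperature, and they give convergence in probability or in law. We have not proved convergence of mean lifetimes. Nor have we treated the return from the melted state, or loads of order $N$ for $J>0$ and $N^2$ for $J=0$. At those loads the corrections in Eqs.~\eqref{eq:W1} and \eqref{eq:W2} become extensive, and we expect the exponent itself to change.

\end{document}
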